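\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CE}{\textsf{CE}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\cR}{\mathcal R_T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\ud}{\underline d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}

\title{Beyond Dual Uniqueness: The Exact Regret of the\\ Certainty Equivalent Heuristic for Online Linear Programming}
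\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certainty equivalent (\CE) heuristic re-solves a fluid relaxation in every period and follows its solution. In online linear programming, its regret has been bounded above for special classes of distributions and below for special instances. We give a formula for it. For every bounded request distribution, the regret is at most $(1+\eps)\cR+O(\eps^{-1}\log T)$, where $\cR$ is an explicit integral of Gaussian smoothings of the fluid value function. A matching lower bound holds whenever the set of positively priced resources is locally constant. Neither bound needs dual uniqueness, densities or growth conditions. In particular, such instances have regret $(\pi/2-1)\,w\sqrt T+o(\sqrt T)$, where $w$ is a Gaussian width of the set of optimal dual prices.

We then drop the condition on priced resources and, under a mild condition on the noise, determine exactly when \CE\ has regret of order $\sqrt T$. Chen and Wang proposed that the cause is non-uniqueness of the dual solution. We prove that uniqueness always prevents this failure, but that the converse is false. What matters is whether the optimal dual set is cut off by the requests or only by the non-negativity of prices. With finitely many request types, the same criterion decides whether frequent re-solving has bounded regret.

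\medskip
\noindent\emph{Key Words}: Certainty Equivalent Heuristic, Regret Asymptotics, Degeneracy, Online Linear Programming, Network Revenue Management
\end{abstract}

\section{Introduction}

In online linear programming (OLP), random requests for limited resources arrive one at a time and must be accepted or rejected on arrival. The model includes network revenue management and the multisecretary problem. Its standard policy is the certainty equivalent heuristic (\CE), which replaces future demand by its mean, solves the resulting fluid problem, and repeats this in the next period.

The performance of \CE\ varies widely. With finitely many request types and a non-degenerate fluid problem, its regret is bounded \cite{JK}. On some degenerate instances it is of order $\sqrt T$ \cite{BW}. Chen and Wang \cite{CW} showed that degeneracy alone is not responsible: on two classes of continuous distributions, \CE\ has small regret at every inventory level. They argued that the deciding property is uniqueness of the optimal dual solution. This leaves two questions.
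\begin{enumerate}
\item[(i)] \emph{What is the regret of \CE\ on a given instance?}
\item[(ii)] \emph{On exactly which instances is it of order $\sqrt T$?}
\end{enumerate}
We address both for arbitrary bounded distributions, with inventories proportional to the horizon.

\paragraph{Algorithmic contribution.}
Let $\Gamma(\sigma)$ be the expected loss in fluid value when the capacity is perturbed by $\sigma Z$, where $Z$ is Gaussian with the covariance of one period's optimal consumption. Theorem~\ref{thm:law} compares the regret of \CE\ with
\[
\cR=\int_0^T\Gamma\Big(\sqrt{1/t-1/T}\Big)\,dt-T\,\Gamma\big(1/\sqrt T\big).
\]
Up to a factor $1\pm\eps$ and an additive logarithm, $\cR$ is always an upper bound. It is also a lower bound, unless an arbitrarily small change in capacity can switch a resource between being priced and being free. So this kind of degeneracy never pushes the regret above the formula. The formula gives leading constants as well as rates, and the additive logarithm cannot be removed. Table~\ref{tab} compares it with earlier results.

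\begin{table}[h]
\centering\small
\caption{Results on the hindsight regret of \CE.}\label{tab}
\begin{tabular}{lll}
\toprule
&Instances&Regret\\
\midrule
\cite{JK}&finite types, non-degenerate&$O(1)$\\
\cite{BW,BKK}&particular examples&$\Omega(\sqrt T)$\\
\cite{BBP,Bray}&non-degenerate, quadratic growth&$O(\log T)$\\
\cite{CW}&gap-free rewards, H\"older parameter $\beta$&$\tilde O(T^{\beta/(2+2\beta)})$\\
\midrule
Theorem~\ref{thm:law}&all&$\le(1+\eps)\cR+O(\eps^{-1}\log T)$\\
Theorem~\ref{thm:law}&Assumption~\ref{as:A}&$\ge(1-\eps)\cR-O(\eps^{-1}\log T)$\\
Theorem~\ref{thm:crit}&Assumption~\ref{as:B}&exact criterion for $\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Insights on dual non-uniqueness.}
A unique dual solution gives $o(\sqrt T)$ regret for every distribution, which confirms one half of the proposal in \cite{CW}. The other half fails already on a two-leg airline network. When several price vectors are optimal, the fluid problem can absorb a demand shock in two ways. It can leave a resource idle, which is reversible. Or it can change which requests it accepts, which commits it to some of those price vectors. Only the second response is costly. Theorem~\ref{thm:crit} reads off from the optimal dual set which one occurs.

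\paragraph{Analytical methodology.}
The consumption noise of \CE\ depends on its state, possibly discontinuously. We show that it can be replaced by the i.i.d.\ noise of one fixed rule, because any deviation from that rule that changes the relevant noise also pays a proportional Lagrangian loss. Making this replacement uniformly over prices requires a self-normalized martingale inequality with no logarithmic factor (Lemma~\ref{lem:mart}).

\subsection{Related Literature}

\paragraph{Analysis of \CE.}
Logarithmic or nearly logarithmic bounds under regularity conditions appear in \cite{Lueker,LY,Bray,BBP,JMZ}. The closest work is \cite{CW}. Its bounds are one-sided and restricted to two distribution classes, but unlike ours they are uniform down to zero inventory. We use the martingale structure of the normalized inventory from \cite{JK}, and a Lagrangian accounting of regret of the kind used in \cite{LY}.

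\paragraph{Other policies under degeneracy.}
Modifications of \CE\ achieve bounded regret with finitely many types \cite{BW,VB}, and near-optimal rates in several continuous models \cite{BKK,JMZ,Zhang}. These results do not determine the regret of \CE\ itself.

\paragraph{Gaussian approximations.}
Diffusion analysis of re-solving goes back to \cite{RW}. The $\sqrt T$ term of the gap between the fluid and hindsight values is classical in stochastic programming \cite{Shapiro}. For multinomial logit choice, Li, Wang and Zhang \cite{LWZ} approximate the optimal online value by a Gaussian smoothing of the fluid LP, and show that tie-breaking can change the order of the regret of a re-solving policy. Case (c) of Theorem~\ref{thm:crit} locates the latter phenomenon in OLP.

\subsection{Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:dual} discusses dual uniqueness. Section~\ref{sec:proof} proves the regret formula, and Section~\ref{sec:end} concludes. The appendices contain the remaining proofs.

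\section{Problem Formulation}\label{sec:model}

\subsection{Model}
There are $m$ resources and $T$ i.i.d.\ requests. A request has consumption $a$ and reward $r$, drawn from a known distribution $F$ on $[0,1]^m\times[0,1]$. We attach an independent uniform seed $U$ for randomization and write $\zeta=(a,r,U)$. The initial inventory is $b=Td+O(1)$, where $\min_i d_i\ge\ud$ for some $\ud\in(0,1]$. The Euclidean norm is denoted by $|\cdot|$.

Time is counted backward, so $\zeta_n$ arrives when $n$ periods remain. A policy makes non-anticipating decisions $X_n\in\{0,1\}$, subject to $b_T=b$ and $b_{n-1}=b_n-a_nX_n\ge0$. It earns $\Rew=\sum_nr_nX_n$.

\textbf{The hindsight relaxation.} By LP duality, the best fractional allocation in hindsight has expected value
\[
V^{\rm hind}=\E\min_{\lambda\ge0}H(\lambda),\qquad H(\lambda)=\lambda^\top b+\sum_{n=1}^T(r_n-a_n^\top\lambda)^+.
\]
The regret of a policy is $V^{\rm hind}-\E\Rew$. We write $\Reg$ for the regret of \CE.

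\textbf{The fluid relaxation.} A \emph{rule} is a measurable map $x:\zeta\mapsto\{0,1\}$. Put $c(x)=\E[ax]$ and $\rho(x)=\E[rx]$. The fluid value at capacity $y\ge0$ is $V(y)=\max\{\rho(x):c(x)\le y\}$. For $y>0$, strong duality gives
\[
V(y)=\min_{\lambda\ge0}f_y(\lambda),\qquad f_y(\lambda)=\lambda^\top y+\E(r-a^\top\lambda)^+.
\]
The set $\Lambda(y)$ of minimizers is compact and convex, and its elements satisfy $\lambda^\top y\le V(y)\le1$. Write $\Lambda=\Lambda(d)$. By Danskin's theorem,
\begin{equation}\label{eq:dan}
V(d+u)=V(d)+h(u)-o(|u|),\qquad h(u)=\min_{\lambda\in\Lambda}\lambda^\top u.
\end{equation}
If $F$ has finite support, the remainder vanishes for small $u$. We fix any optimal rule $x^*$ at capacity $d$, and let $Z$ be a centered Gaussian vector with the covariance of $ax^*$.

\subsection{The Certainty Equivalent Heuristic}
With $n$ periods left, \CE\ sets $d_n=b_n/n$ and picks a rule $x_n$ with
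\[
c(x_n)\le d_n,\qquad \rho(x_n)\ge V(d_n)-\eta.
\]
It accepts if $x_n(\zeta_n)=1$ and $a_n\le b_n$. The choice of $x_n$ may depend on the history in any measurable way. \emph{Exact} \CE\ has $\eta=0$. An \emph{implementation} of \CE\ is a sequence of such policies, one for each $T$, with tolerance $\eta=o(T^{-1/2})$.

With finitely many types, exact \CE\ is the frequent re-solving policy of \cite{JK,BW}. If ties $r=a^\top\lambda$ have probability zero for every $\lambda$, it is the bid-price policy. The version in \cite{CW} divides by $n-1$ instead of $n$. That is our policy for horizon $T-1$ followed by one more decision, so our results cover it too.

\subsection{Assumptions}
The general upper bounds need no further assumption. Each of the two theorems uses one of the following for its converse.

\begin{assumption}[Stable price support]\label{as:A}
For some $\delta_0>0$, all vectors in the sets $\Lambda(y)$ with $\|y-d\|_\infty\le\delta_0$ have the same support.
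\end{assumption}

This allows many optimal duals and imposes no growth on $f_d$. It holds, for example, if every $\lambda\in\Lambda$ is strictly positive. With one resource it holds whenever $d<\E[a\mathbf 1\{r>0\}]$.

\begin{assumption}[Noise separates optimal prices]\label{as:B}
For distinct $\lambda,\lambda'\in\Lambda$, the random variable $(\lambda-\lambda')^\top ax^*$ is not almost surely constant.
\end{assumption}

This holds, for example, if $x^*$ rejects with positive probability and the consumption vectors it accepts span $\RR^m$.

\section{Main Results}\label{sec:main}

\subsection{The regret formula}
Define
\[
\Gamma(\sigma)=V(d)-\E V\big((d+\sigma Z)^+\big),\qquad
\sigma_t=\sqrt{\frac1t-\frac1T},\qquad
\cR=\int_0^T\Gamma(\sigma_t)\,dt-T\,\Gamma(T^{-1/2}).
\]

\begin{theorem}[Regret of \CE]\label{thm:law}
Consider exact \CE\ with any tie-breaking. Let $T\ge2$ and $\eps\in(0,1)$.
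\begin{enumerate}
\item[(i)] For every $F$,
\[
\Reg\le(1+\eps)\cR+C_1\eps^{-1}\log T,
\]
where $C_1$ depends only on $m$, $\ud$ and the bound on $\|b-Td\|_\infty$.
\item[(ii)] Under Assumption~\ref{as:A},
\[
\Reg\ge(1-\eps)\cR-C_2\eps^{-1}\log T,
\]
where $C_2$ depends in addition on $\delta_0$.
\item[(iii)] If $F$, $d$ and $\eps$ are fixed and $\Lambda$ is a single point, the logarithmic terms in (i) and (ii) can be replaced by $o(\log T)$.
\end{enumerate}
\end{theorem}

The integral in $\cR$ accounts for the loss of \CE\ against the fluid value, and the second term for the loss of the hindsight optimum. The two never cancel to leading order: the proof shows that
\begin{equation}\label{eq:nocancel}
\cR\ge\Big(1-\frac2\pi\Big)\int_0^T\Gamma(\sigma_t)\,dt-O(1).
\end{equation}
Since $C_1$ is uniform in $F$ and $d$, part (i) applies with $d=b/T$ to any inventory of order $T$, including one with square-root safety stock.

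\begin{coro}\label{cor:rates}
Fix $(F,d)$ satisfying Assumption~\ref{as:A}, and consider exact \CE.
\begin{enumerate}
\item[(i)] With $w=\E\max_{\lambda\in\Lambda}\lambda^\top Z$,
\[
\Reg=\Big(\frac\pi2-1\Big)w\sqrt T+o(\sqrt T).
\]
\item[(ii)] If $\Gamma(\sigma)=(\kappa+o(1))\sigma^p$ as $\sigma\downarrow0$, with $1\le p<2$, then
\[
\Reg=\Big(\frac{\pi p/2}{\sin(\pi p/2)}-1\Big)\kappa\,T^{1-p/2}+o(T^{1-p/2}).
\]
If $p=2$ and $\Lambda$ is a single point, then $\Reg=\kappa\log T+o(\log T)$.
\end{enumerate}
Without Assumption~\ref{as:A}, these statements hold with $\le$ in place of $=$.
\end{coro}

\begin{proof}
For $p<2$, substitute $t=Ts$ and use dominated convergence together with
\[
\int_0^1(1/s-1)^{p/2}ds=\frac{\pi p/2}{\sin(\pi p/2)}.
\]
For $p=2$, use $\int_1^T\sigma_t^2dt=\log T+O(1)$. Apply Theorem~\ref{thm:law} and let $\eps\downarrow0$. Part (i) is the case $p=1$, because \eqref{eq:dan} gives $\Gamma(\sigma)/\sigma\to-\E h(Z)=w$.
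\end{proof}

\begin{example}[Multisecretary]
Let $a\equiv1$ and $d=1/2$, so that $2Z$ is standard normal. Both reward distributions below appear in \cite{CW}. For rewards uniform on $[0,1]\cup[2,3]$ (rescaling rewards is harmless), $\Lambda=[1,2]$ and
\[
\Reg\sim\frac{\pi-2}{4\sqrt{2\pi}}\sqrt T.
\]
For the density $(1+\beta)|1-2r|^\beta$ on $[0,1]$, we have $V(d+u)=V(d)+u/2-|2u|^p/(4p)$ with $p=(2+\beta)/(1+\beta)$. Thus (ii) applies with $\kappa=\E|2Z|^p/(4p)$.
\end{example}

\subsection{The criterion for square-root regret}
The function $f_d$ is defined at negative prices too. Let $\aff\Lambda$ be the affine hull of $\Lambda$, and put
\[
\Lambda^+=\{\lambda\in\aff\Lambda:\lambda\ge0\},\qquad
\Lambda^\flat=\{\lambda\in\aff\Lambda:f_d(\lambda)=V(d)\}.
\]
Then $\Lambda=\Lambda^+\cap\Lambda^\flat$. The first set ends where a price turns negative. The second ends where some requests change sides of the bid price. Exactly one of the following three cases occurs, where $\ri$ denotes relative interior.

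\begin{theorem}[When \CE\ fails]\label{thm:crit}
Fix $(F,d)$. In (b) and (c), suppose that Assumption~\ref{as:B} holds.
\begin{enumerate}
\item[(a)] If $\Lambda^+\subseteq\ri\Lambda^\flat$, every implementation of \CE\ has regret $o(\sqrt T)$.
\item[(b)] If $\Lambda^+\not\subseteq\Lambda^\flat$, every implementation has regret $\Theta(\sqrt T)$.
\item[(c)] Otherwise, some implementation has regret $o(\sqrt T)$ and another has regret $\Theta(\sqrt T)$.
\end{enumerate}
If $F$ has finite support, the three statements also hold within the class of exact implementations, with $O(1)$ in place of $o(\sqrt T)$.
\end{theorem}

The proof is in Appendix~\ref{app:crit}. If the fluid LP never has ties, all exact implementations have the same regret, so case (c) cannot occur. This gives a dichotomy for classical network revenue management.

\begin{coro}
Suppose that $F$ has finite support, the optimal acceptance probabilities are unique at every capacity, and Assumption~\ref{as:B} holds. Then frequent re-solving has regret $O(1)$ if $\Lambda=\aff\Lambda\cap\RR^m_{\ge0}$, and regret $\Theta(\sqrt T)$ otherwise.
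\end{coro}

\section{Does Dual Non-Uniqueness Cause \CE\ to Fail?}\label{sec:dual}

\subsection{Where dual uniqueness is the right criterion}
A unique dual solution falls under case (a), so it gives $o(\sqrt T)$ regret for every $F$. Under Assumption~\ref{as:B}, the converse holds in two situations. If the price support is stable, non-uniqueness makes $w>0$ in Corollary~\ref{cor:rates}. If $m=1$, non-uniqueness makes $\Lambda^+$ unbounded, which is case (b). For instance, \CE\ has regret $\Theta(\sqrt T)$ when $(a,r)$ is uniform on $[1,2]^2$ and $d=3/2$. On this instance, raised in \cite{CW}, another policy attains $\tilde O(T^{1/4})$ \cite{Zhang}.

\subsection{Where it is not}

\begin{example}[Two flight legs]\label{ex:legs}
Three request types are equally likely. Two local types consume $(1,0)$ and $(0,1)$ and pay $1/2$. A connecting type consumes $(1,1)$ and pays $\theta\in(0,1)$. Let $d=(1/2,1/2)$. For every $\theta$, the unique fluid solution accepts all local requests and half of the connecting ones. It is degenerate, the dual is not unique, and Assumption~\ref{as:B} holds. Here
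\[
\Lambda^+=\{\lambda_1+\lambda_2=\theta,\ \lambda_1,\lambda_2\ge0\},\qquad
\Lambda^\flat=\{\lambda_1+\lambda_2=\theta,\ \lambda_1,\lambda_2\le1/2\}.
\]
For exact \CE, our theorems give
\[
\Reg=O(1)\quad\text{if }\theta<\tfrac12,\qquad
\Reg\sim\Big(\frac\pi2-1\Big)\frac{1-\theta}{\sqrt{3\pi}}\sqrt T\quad\text{if }\theta>\tfrac12.
\]
At $\theta=1/2$, both orders occur, depending on tie-breaking.
\end{example}

To see the mechanism, suppose that leg 1 has a temporary surplus. If $\theta<1/2$, \CE\ leaves it idle, and it is still there if leg 1 later becomes the bottleneck. If $\theta>1/2$, \CE\ spends it by replacing local passengers on leg 2 with connecting ones. The case $\theta<1/2$ has $w>0$, so it also shows that Theorem~\ref{thm:law}(ii) needs Assumption~\ref{as:A}.

Dual uniqueness also does not make \CE\ near-optimal.

\begin{prop}\label{prop:lac}
There is a multisecretary instance with a unique, positive dual solution on which exact \CE\ has regret $\Omega(T^{1/8})$, while another policy has regret $O((\log T)^2)$.
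\end{prop}

Finally, non-uniqueness that the noise does not separate can cost a logarithm. Thus the additive term in Theorem~\ref{thm:law}(i) is necessary, and Theorem~\ref{thm:crit}(b) needs Assumption~\ref{as:B}.

\begin{prop}\label{prop:log}
There is an instance with three request types and $\Lambda^+\not\subseteq\Lambda^\flat$ on which $\cR=O(1)$ and exact \CE\ has regret $\Theta(\log T)$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:ex}.

\section{Proof of the Regret Formula}\label{sec:proof}

We may assume that $T$ is large, since $\Reg$ and $|\cR|$ are at most $2T$. Fix $\lambda^*\in\Lambda$ and $\delta\in(0,\ud/2]$, and write
\[
v=\lambda-\lambda^*,\qquad\phi(\lambda)=f_d(\lambda)-V(d).
\]
In this section and Appendix~\ref{app:conc}, $C$ denotes constants that depend only on $m$. Constants in $O(\cdot)$ may also depend on $\ud$, $\delta$ and the bound on $b-Td$.

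\subsection{Regret decomposition}
The loss of a decision $X$ at price $\lambda$ is
\[
\ell(X,\lambda;\zeta)=(r-a^\top\lambda)^+-(r-a^\top\lambda)X\ \ge0.
\]
For a rule $x$, let $\bar\ell(x,\lambda)=\E\,\ell(x(\zeta),\lambda;\zeta)$. Let $J_n(\lambda)=\sum_{k>n}\ell(X_k,\lambda;\zeta_k)$. The definitions give
\begin{align}
f_y(\lambda)-\rho(x)&=\bar\ell(x,\lambda)+\lambda^\top(y-c(x)),\label{eq:gap}\\
H(\lambda)&=\sum_{k>n}r_kX_k+J_n(\lambda)+\lambda^\top b_n+\sum_{k\le n}(r_k-a_k^\top\lambda)^+.\label{eq:H}
\end{align}
By \eqref{eq:gap}, $\bar\ell(x^*,\lambda)\le\phi(\lambda)$ for $\lambda\ge0$. In particular $\ell(x^*,\lambda^*;\zeta)=0$ almost surely, and hence
\begin{equation}\label{eq:key}
v^\top a\,(X-x^*)=\ell(X,\lambda;\zeta)-\ell(X,\lambda^*;\zeta)-\ell(x^*,\lambda;\zeta).
\end{equation}
This identity bounds changes in the noise by losses.

Next we localize the prices. Let
\[
\cK=\{\lambda\ge0:\phi(\lambda)\le3\delta/\ud\},\qquad D=\max_{\lambda\in\cK}\|\lambda-\lambda^*\|_1\le4/\ud.
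\]
If $y\ge d-\delta\mathbf 1$ and $V(y)\le V(d)+\delta/\ud$, then $\Lambda(y)\subseteq\cK$. Indeed, each $\lambda\in\Lambda(y)$ has $\|\lambda\|_1\le2/\ud$ and $\phi(\lambda)=V(y)-V(d)+\lambda^\top(d-y)$. This applies in particular when $\|y-d\|_\infty\le\delta$.

Define the noise $\xi_n=a_nx_n(\zeta_n)-c(x_n)$ and the slack $s_n=d_n-c(x_n)\ge0$. Starting from $M_T=b/T-d$ and $S_T=0$, set
\[
M_{n-1}=M_n-\frac{\xi_n}{n-1},\qquad S_{n-1}=S_n+\frac{s_n}{n-1}.
\]
Let $\tau$ be the first, that is the largest, $n$ at which
\[
n\le2/\ud,\qquad\text{or}\qquad\|M_n\|_\infty>\delta,\qquad\text{or}\qquad V(d_n)>V(d)+\delta/\ud.
\]
For $n\le\tau$ we redefine $x_n=x^*$ and $s_n=0$ in these recursions. This is only for the analysis, and $X_n$ remains the true decision. Put $\ell_n=\bar\ell(x_n,\lambda^*)$ and
\[
\phi_n(\lambda)=\phi(\lambda)+\lambda^\top S_n,\qquad
\Delta_n=\max_{\lambda\in\cK}\{-v^\top M_n-\phi_n(\lambda)\}.
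\]

\begin{lemma}[Regret decomposition]\label{lem:dec}
For every implementation and every $n>\tau$,
\[
X_n=x_n(\zeta_n),\quad d_n=d+M_n+S_n,\quad \Lambda(d_n)\subseteq\cK,\quad \Delta_n=V(d)+\lambda^{*\top}M_n-V(d_n).
\]
Moreover, $\PP(\tau\ge n)$ decays exponentially in $n$, uniformly in $T$. For exact \CE,
\begin{equation}\label{eq:dec}
\E\sum_n\ell_n-O(1)\ \le\ TV(d)-\E\Rew\ =\ \E\sum_{n>\tau}\Delta_n+O(1).
\end{equation}
\end{lemma}

\begin{proof}
If $n>\tau$ and $d_n=d+M_n+S_n$, then $b_n\ge nd/2\ge\mathbf 1$. So every request fits, and $d_{n-1}=d_n+(s_n-\xi_n)/(n-1)$. The first two claims follow by induction. The third follows from the definition of $\tau$. The fourth follows from $f_{d_n}(\lambda)=V(d)+\phi_n(\lambda)+\lambda^\top M_n$.

For $k>\tau$ take $\lambda_k\in\Lambda(d_k)$. By \eqref{eq:gap}, $\lambda_k^\top s_k\le\eta$, so
\[
V(d_{k-1})\le f_{d_{k-1}}(\lambda_k)\le V(d_k)+\frac{\eta-\lambda_k^\top\xi_k}{k-1}.
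\]
Since $M_T\to0$ and $\eta\log T\to0$, the event $\tau\ge n>2/\ud$ requires one of $m+1$ martingales to move by at least $\delta/2$ by time $n$. Their increments are $O(1/k)$ for $k>n$, and the squares of these bounds sum to $O(1/n)$. The maximal Azuma inequality gives the tail bound.

Thus $\E\tau=O(1)$, and for exact \CE,
\[
TV(d)-\E\Rew=\E\sum_{n>\tau}\big(V(d)-V(d_n)\big)+O(1).
\]
Conditionally on the history at time $\tau$, each $|M_n|$ with $n\le\tau$ has bounded mean. Hence
\begin{equation}\label{eq:tail}
\E\sum_{n\le\tau}|M_n|=O(1).
\end{equation}
As $\E M_n=M_T=O(1/T)$, we get $\E\sum_{n>\tau}\lambda^{*\top}M_n=O(1)$. This proves the equality in \eqref{eq:dec}. For the inequality, take expectations in \eqref{eq:H} with $n=0$ and $\lambda=\lambda^*$.
\end{proof}

We work with a convex version of $\Gamma$. Define
\[
\omega(u)=\max_{\lambda\in\cK}\{-v^\top u-\phi(\lambda)\},\qquad
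\gamma(\sigma)=\E\,\omega(\sigma Z),\qquad
\Psi=\int_0^T\gamma(\sigma_t)\,dt.
\]
The function $\omega$ is convex, non-negative and $D$-Lipschitz for $\|\cdot\|_\infty$. It equals $V(d)+\lambda^{*\top}u-V(d+u)$ when $\|u\|_\infty\le\delta$. Therefore $\gamma(\sigma)-\Gamma(\sigma)=O(\min(\sigma,\sigma^4))$, and
\begin{equation}\label{eq:R}
\Psi=\int_0^T\Gamma(\sigma_t)\,dt+O(1),\qquad \cR=\Psi-T\gamma(T^{-1/2})+O(1).
\end{equation}
On $[0,\infty)$, $\gamma$ is convex and non-decreasing, with $\gamma(0)=0$. The average of $\sigma_t$ over $[0,T]$ is $\frac\pi2T^{-1/2}$. So Jensen's inequality gives $\Psi\ge\frac\pi2T\gamma(T^{-1/2})$, which proves \eqref{eq:nocancel}. Also, for $\theta>0$, the substitution $z=\theta^2\sigma_t^2$ shows that
\begin{equation}\label{eq:scale}
\int_0^T\gamma(\theta\sigma_t)\,dt=\theta^2\int_0^\infty\frac{\gamma(\sqrt z)}{(z+\theta^2/T)^2}\,dz
\quad\text{lies between $\Psi$ and $\theta^2\Psi$.}
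\end{equation}
This property takes the place of a growth condition.

\subsection{Concentration analysis}
From now on, $0<\eps\le1/100$ and
\[
\cE=\eps\Psi+\eps^{-1}D\log T.
\]
The next three lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}[Self-normalization]\label{lem:mart}
Let $g_1,\dots,g_N$ be adapted random vectors in $\RR^m$ with $|g_j|\le\theta_j$, for constants $\theta_j\in(0,1]$. Let $\E_{j-1}$ denote expectation given the past. There is a random variable $Y\ge0$ with $\E Y\le210\,m/\eps$ such that, simultaneously for all $v\in\RR^m$,
\[
\Big|v^\top\sum_j(g_j-\E_{j-1}g_j)\Big|\le\eps\sum_j\theta_j\,\E_{j-1}|v^\top g_j|+Y|v|.
\]
\end{lemma}

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $A$ be a sum of independent centered vectors $A_i$ with $\|A_i\|_\infty\le\mu$. Let $G$ be a centered Gaussian vector with the same covariance. Then
\[
\E\omega((1-\eps)G)-6mD\mu/\eps\ \le\ \E\omega(A)\ \le\ \E\omega((1+\eps)G)+6mD\mu/\eps.
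\]
\end{lemma}

\begin{lemma}[Hindsight value]\label{lem:hind}
$\big|TV(d)-V^{\rm hind}-T\gamma(T^{-1/2})\big|\le C\cE+O(1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:law}}
Let $\xi_k^*=a_kx^*(\zeta_k)-c(x^*)$ and $M_n^*=-\sum_{k>n}\xi_k^*/(k-1)$.

\emph{Step 1: the noise of the fixed rule.}
The vector $M_n^*$ has the covariance of $\tilde\sigma_nZ$, where $\tilde\sigma_n^2=\sum_{j=n}^{T-1}j^{-2}$. Since $\sigma_n^2\le\tilde\sigma_n^2\le(1+1/n)\sigma_n^2$ and $\sigma_t$ is monotone,
\[
\sum_{n=1}^T\int_{n-1}^n|\tilde\sigma_n-\sigma_t|\,dt=O(1).
\]
Apply Lemma~\ref{lem:gauss} with $\mu=2/n$ and sum over $n$. Using that $\gamma$ is Lipschitz, and then \eqref{eq:scale}, we get
\begin{equation}\label{eq:iid}
\Big|\sum_{n=1}^T\E\omega(\pm\theta M_n^*)-\Psi\Big|\le C\cE+O(1)\qquad\text{whenever }|\theta-1|\le12\eps.
\end{equation}

\emph{Step 2: replacing the noise of \CE.}
Put
\[
\bar\Delta_k=\max_{\lambda\in\cK}\big(|v^\top M_k|-\phi_k(\lambda)\big)^+\ge\Delta_k,\qquad \bar\Delta=\E\sum_{k>\tau}\bar\Delta_k<\infty.
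\]
For $k>\tau$ and $\lambda\in\cK$, \eqref{eq:gap} and Lemma~\ref{lem:dec} give
\[
\bar\ell(x_k,\lambda)\le f_{d_k}(\lambda)-V(d_k)=\phi_k(\lambda)+v^\top M_k+\Delta_k\le2\phi_k(\lambda)+2\bar\Delta_k.
\]
By \eqref{eq:key}, the conditional mean of $|v^\top a_k(x_k-x^*)(\zeta_k)|$ given the past is therefore at most $3\phi_k(\lambda)+2\bar\Delta_k+\ell_k$. For $k\le\tau$ it is zero.

Fix $n$. Apply Lemma~\ref{lem:mart}, in the order $k=T,\dots,n+1$, to
\[
\theta_k=\frac n{k-1},\qquad g_k=\frac{\theta_k}{\sqrt m}\,a_k(x_k-x^*)(\zeta_k),
\]
and call the resulting variable $Y_n$. We have $\phi_k\le\phi_n$ on $\cK$ for $k>n$, and $\sum_{k>n}n/(k-1)^2\le2$. Hence
\begin{equation}\label{eq:swap}
|v^\top(M_n-M_n^*)|\le6\eps\phi_n(\lambda)+B_n\qquad\text{for all }\lambda\in\cK,
\end{equation}
where
\[
B_n=\eps\sum_{k>\max(n,\tau)}\frac n{(k-1)^2}(2\bar\Delta_k+\ell_k)+\frac{\sqrt m\,DY_n}n+D\|M_T\|_\infty.
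\]
Since $\sum_{n<k}n/(k-1)^2\le1$, \eqref{eq:dec} yields
\begin{equation}\label{eq:B}
\sum_n\E B_n\le3\eps\bar\Delta+C\cE+O(1).
\end{equation}

\emph{Step 3: the upper bound.}
Let $\theta=1/(1-6\eps)$. By \eqref{eq:swap}, $\phi_n\ge\phi$ and $\omega\ge0$,
\[
\Delta_n\le\omega(\theta M_n^*)+B_n,\qquad
\bar\Delta_n\le\omega(\theta M_n^*)+\omega(-\theta M_n^*)+B_n.
\]
With \eqref{eq:iid} and \eqref{eq:B}, the second inequality gives $(1-3\eps)\bar\Delta\le2\Psi+C\cE+O(1)$. So $\sum_n\E B_n\le C\cE+O(1)$. The first inequality and \eqref{eq:dec} now give
\[
TV(d)-\E\Rew\le\Psi+C\cE+O(1).
\]
By Lemma~\ref{lem:hind} and \eqref{eq:R}, $\Reg\le\cR+C\cE+O(1)$.

\emph{Step 4: the lower bound.}
Suppose that Assumption~\ref{as:A} holds with common support $I$, and take $\delta\le\delta_0$. We claim that $S_n$ vanishes on $I$ for all $n$. Suppose that it does at some $n>\tau$. Then $f_{d_n}\ge f_{d+M_n}$ on $\RR^m_{\ge0}$, with equality on $\Lambda(d+M_n)$. So $\Lambda(d_n)=\Lambda(d+M_n)$. These prices are positive on $I$, so $s_n$ vanishes on $I$ by \eqref{eq:gap}. The claim follows by induction.

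Now replace $\cK$ by its subset of prices supported in $I$. This subset still contains $\Lambda(d_n)$ for $n>\tau$, and $\Lambda(y)$ for $\|y-d\|_\infty\le\delta$. So Lemma~\ref{lem:dec} and Steps 1--3 remain valid, and by \eqref{eq:R} the value of $\Psi$ changes by $O(1)$. On the new set $\phi_n=\phi$, and \eqref{eq:swap} gives, for every $n$,
\[
\Delta_n=\omega(M_n)\ge\omega\big(M_n^*/(1+6\eps)\big)-B_n.
\]
Summing, and using \eqref{eq:dec}, \eqref{eq:tail} and \eqref{eq:iid}, we get $TV(d)-\E\Rew\ge\Psi-C\cE-O(1)$. Hence $\Reg\ge\cR-C\cE-O(1)$.

\emph{Step 5: conclusion.}
By \eqref{eq:nocancel} and \eqref{eq:R}, $0\le\Psi\le3\cR+O(1)$. So the error in both bounds is at most
\[
C\eps\cR+C\eps^{-1}D\log T+O(1).
\]
Rescale $\eps$. The choice $\delta=\ud/2$ gives (i), and $\delta=\min(\ud/2,\delta_0)$ gives (ii). If $\Lambda$ is a single point, then $D\to0$ as $\delta\downarrow0$, which gives (iii).\qed

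\section{Concluding Remarks}\label{sec:end}
The regret of \CE\ can be computed from the static fluid problem whenever the price support is stable, and the same expression bounds it on every instance. Its $\sqrt T$ failures are decided by the way the optimal dual set ends.

Some questions remain. When the price support is unstable, idle capacity pushes the state away from $d$, and we do not determine the leading constant or, below $\sqrt T$, the exact order. Our constants depend on $\ud$, so sublinear inventories need a separate argument. Finally, in pricing and assortment problems the randomness is realized after the decision. Identity \eqref{eq:key} then no longer controls the noise, and we do not know what replaces the formula.

\appendix

\section{Proofs of the Concentration Lemmas}\label{app:conc}

\subsection{Proof of Lemma~\ref{lem:mart}}
Normalizing by the covariance matrix, as in \cite{APS}, would produce a log-determinant. We instead reweight the increments in the manner of $\ell_1$ Lewis weights \cite{CP,WY}. Fix $\nu\ge1$ and define predictable matrices
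\[
W_0=\nu^2I,\qquad W_j=W_{j-1}+\theta_j\,\E_{j-1}\frac{g_jg_j^\top}{\|g_j\|_{j-1}},\qquad \|z\|_j^2=z^\top W_j^{-1}z,
\]
where the fraction is zero if $g_j=0$.

By Cauchy--Schwarz, $(v^\top g)^2/\|g\|_{j-1}\le|v^\top g|\,(v^\top W_{j-1}v)^{1/2}$. Induction then gives
\begin{equation}\label{eq:W}
(v^\top W_Nv)^{1/2}\le\nu|v|+\sum_j\theta_j\E_{j-1}|v^\top g_j|.
\end{equation}
Since $\|g_j\|_{j-1}\le1$, we also have $W_{j-1}\preceq W_j\preceq2W_{j-1}$, and so $\|g_j\|_{j-1}\le\sqrt2\|g_j\|_j$. Jensen's inequality in an eigenbasis of $W_j$ gives $g^\top W_j^{-3/2}g\ge\|g\|_j^3/|g|$. Put $q_j=\E_{j-1}\|g_j\|_j^2$. As $W\mapsto\tr W^{-1/2}$ is convex and $|g_j|\le\theta_j$,
\[
\tr W_{j-1}^{-1/2}-\tr W_j^{-1/2}\ \ge\ \frac{\theta_j}2\,\E_{j-1}\frac{g_j^\top W_j^{-3/2}g_j}{\|g_j\|_{j-1}}\ \ge\ \frac{q_j}{2\sqrt2}.
\]
Thus $\sum_jq_j\le Q:=3m/\nu$ almost surely.

Let $z_j=g_j-\E_{j-1}g_j$, $A_j=\sum_{i\le j}z_i$ and $R=\max_j\|A_j\|_j^2$. Then
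\[
\|A_j\|_j^2\le\|A_{j-1}\|_{j-1}^2+q_j+\Big[2A_{j-1}^\top W_j^{-1}z_j+\|z_j\|_j^2-\E_{j-1}\|z_j\|_j^2\Big].
\]
The brackets are martingale differences. Since $\|z_j\|_j^2\le4/\nu^2\le4Q$, their conditional variances are at most $8(R+Q)q_j$. Doob's inequality gives
\[
\|R\|_{L^2}\le Q+2\sqrt{8Q(\|R\|_{L^2}+Q)},\qquad\text{so}\qquad\|R\|_{L^2}\le35Q.
\]

Define
\[
Y=\max_{|v|\le1}\Big\{|v^\top A_N|-\eps\sum_j\theta_j\E_{j-1}|v^\top g_j|\Big\}.
\]
This does not depend on $\nu$, and it satisfies the claimed inequality by homogeneity. If $R\le\eps^2$, then $Y\le\eps\nu$ by Cauchy--Schwarz and \eqref{eq:W}. Taking $\nu=y/\eps$, Markov's inequality gives $\PP(Y>y)\le(105m/(\eps y))^2$ for all $y\ge\eps$. Integrating gives $\E Y\le210m/\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
We use the interpolation from Stein's method \cite{Gotze}. By restricting to its range, we may assume that the covariance $\Sigma$ of $A$ is invertible. Take $G$ independent of $A$. For $t<1$ let $\omega_t(y)=\E\omega(y+\sqrt{1-t}\,G)$. Two Gaussian integrations by parts give
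\[
\nabla^3\omega_t(y)[x,x,z]=\frac1{1-t}\,\E\Big[z^\top\nabla\omega(y+\sqrt{1-t}\,G)\,\big((x^\top\Sigma^{-1}G)^2-x^\top\Sigma^{-1}x\big)\Big].
\]
This is at most $2D\|z\|_\infty\,x^\top\Sigma^{-1}x/(1-t)$ in absolute value. With independent copies $A_i'$ of the $A_i$,
\[
2\frac d{dt}\E\omega_t(\sqrt tA)=\sum_i\E\Big[t^{-1/2}A_i^\top\nabla\omega_t(\sqrt tA)-\nabla^2\omega_t(\sqrt tA)[A_i',A_i']\Big].
\]
Expand the $i$th term around $\sqrt t(A-A_i)$. The gradient term has mean zero, and the two Hessian terms cancel in expectation. Since $\sum_i\E A_i^\top\Sigma^{-1}A_i\le m$, the remainders sum to at most $3mD\mu/(1-t)$. Integrate up to $t=1-\eps^2$ and apply the result to $\theta A$, for $\theta>0$:
\[
\Big|\E\omega\big(\theta\sqrt{1-\eps^2}\,A+\theta\eps G\big)-\E\omega(\theta G)\Big|\le3\theta mD\mu\log(1/\eps).
\]
For the upper bound, take $\theta=(1-\eps^2)^{-1/2}\le1+\eps$. The first expectation is then at least $\E\omega(A)$ by Jensen's inequality. For the lower bound, take $\theta=\sqrt{(1-\eps)/(1+\eps)}\ge1-\eps$. The first expectation is then at most $(1-\eps)\E\omega(A)+\eps\E\omega(\theta G)$ by convexity. Both claims follow because $\E\omega(\theta G)$ is non-decreasing in $\theta\ge0$.\qed

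\subsection{Proof of Lemma~\ref{lem:hind}}
Minimizers of $H$ satisfy $\lambda^\top b\le T$, so they are bounded, and replacing $b$ by $Td$ costs $O(1)$. They then satisfy $\|\lambda\|_1\le1/\ud$. By Hoeffding's inequality on a finite net, $|H/T-f_d|\le\delta/\ud$ on this set, except with exponentially small probability. So restricting the minimization to $\cK$ also costs $O(1)$.

Let $\bar\xi=T^{-1}\sum_k\xi_k^*$ and $R(\lambda)=T^{-1}\sum_k\ell(x^*,\lambda;\zeta_k)-\bar\ell(x^*,\lambda)$. Then $\E H(\lambda^*)=TV(d)$, and
\[
\frac{H(\lambda^*)-H(\lambda)}T=v^\top\bar\xi-\phi(\lambda)-R(\lambda).
\]
We bound $R$ by a standard offset argument (cf.\ \cite{LRS}). The loss $\ell(x^*,\cdot\,;\zeta)$ is $1$-Lipschitz for $\|\cdot\|_1$ and vanishes at $\lambda^*$, so it lies in $[0,D]$ on $\cK$. Its variance is thus at most $D\bar\ell(x^*,\lambda)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
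\[
\E\exp\Big(\frac{\eps T}D\big(|R(\lambda)|-\eps\bar\ell(x^*,\lambda)\big)\Big)\le2.
\]
Take a $(D/T)$-net of $\cK$ with at most $(3T)^m$ points, and recall that $\bar\ell(x^*,\cdot)\le\phi$. We obtain
\[
\E\max_{\lambda\in\cK}\big(|R(\lambda)|-\eps\phi(\lambda)\big)\le\frac{CD\log T}{\eps T}.
\]
Up to $C\cE+O(1)$, the gap $TV(d)-V^{\rm hind}$ therefore lies between $T\E\omega(-\bar\xi/(1+\eps))$ and $T\E\omega(-\bar\xi/(1-\eps))$. By Lemma~\ref{lem:gauss}, up to the same error it lies between the two values $T\gamma((1\pm3\eps)T^{-1/2})$. By convexity, these differ from $T\gamma(T^{-1/2})$ by at most $3\eps T\gamma(3T^{-1/2})$. This is at most $30\eps\Psi$, because $\sigma_t\ge3T^{-1/2}$ for $t\le T/10$.\qed

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

We keep the notation of Section~\ref{sec:proof} and choose $\lambda^*\in\ri\Lambda$. Constants may now depend on $(F,d)$ and $\delta$. Let $L=\aff\Lambda-\lambda^*$, and let $\Pi$ be the orthogonal projection onto $L$.

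\subsection{Preliminary estimates}
By complementary slackness, $\lambda^\top(d-c(x^*))=0$ on $\aff\Lambda$. So $\phi=\bar\ell(x^*,\cdot)\ge0$ there, by \eqref{eq:gap}. Thus $\Lambda^\flat$ is convex, and almost surely $\ell(x^*,\cdot\,;\zeta)$ vanishes on it. By \eqref{eq:key}, $\ell(X,\cdot\,;\zeta)$ is then a non-negative affine function on $\Lambda^\flat$, with gradient $\Pi a(X-x^*)$. Let $\varrho>0$ be the radius of a relative ball around $\lambda^*$ contained in $\Lambda$. It follows that
\begin{equation}\label{eq:harnack}
\varrho\,|\Pi a(X-x^*)|\le\ell(X,\lambda^*;\zeta),\qquad
\ell(X,\lambda;\zeta)\le C\,\ell(X,\lambda^*;\zeta)\quad(\lambda\in\Lambda).
\end{equation}

Every vector in $\aff\Lambda$ vanishes outside the support of $\lambda^*$. Let $S_k'$ be $S_k$ with the coordinates outside that support set to zero, and put $u_k=M_k+S_k'$. For $k>\tau$, we have $d+u_k\le d_k$, and $\lambda^\top d_k=\lambda^\top(d+u_k)$ on $\aff\Lambda$. Define
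\[
e_k=\min_{\lambda\in\Lambda}f_{d_k}(\lambda)-V(d_k)=V(d)+h(u_k)-V(d_k)\ge0\qquad(k>\tau),
\]
and $e_k=0$ otherwise. For fixed $\alpha>0$, the event $\tau\ge\alpha T$ has exponentially small probability. All variables below are polynomially bounded in $T$, so this event contributes $o(1)$ to their moments.

\begin{lemma}\label{lem:apriori}
For every implementation, $\|\sum_k\ell_k\|_{L^2}=O(\sqrt T)$. For fixed $\alpha\in(0,1]$, uniformly in $k\ge\alpha T$,
\[
\|u_k\|_{L^2}+\|\ell_k\|_{L^2}=O(T^{-1/2}),\qquad \E e_k=o(T^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $k>\tau$ we have $\rho(x_k)\ge V(d+M_k)-\eta$. So \eqref{eq:gap} gives
\begin{equation}\label{eq:one}
\ell_k+\lambda^{*\top}s_k\le\lambda^{*\top}S_k+\omega(M_k)+\eta.
\end{equation}
This also holds for $k\le\tau$, where the left side is zero. Since $s_k-S_k=(k-1)S_{k-1}-kS_k$, summing gives
\[
n\lambda^{*\top}S_n+\sum_{k>n}\ell_k\le\sum_{k=1}^T(\omega(M_k)+\eta).
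\]
The right side has $L^2$ norm $O(\sqrt T)$, because $\|M_k\|_{L^2}=O(k^{-1/2})$. Together with \eqref{eq:one}, this proves the $L^2$ bounds.

For $k>\tau$, monotonicity gives $e_k\le V(d)+h(u_k)-V(d+u_k)$. By \eqref{eq:dan}, for each $t>0$ this is at most $t|u_k|+C_t|u_k|^2$. Take expectations and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:up}
For every implementation and $\alpha\in(0,1]$, with $C$ independent of $\alpha$,
\[
\Reg\le C\,\E\sum_{k>\alpha T}\ell_k+C\sqrt{\alpha T}+o(\sqrt T).
\]
In particular, $\Reg=O(\sqrt T)$.

Suppose that $F$ has finite support and $\delta$ is small. Then $e_k=0$ for all $k$. If also $\ell_k=0$ for all $k$, then $\Reg=O(1)$.
\end{lemma}

\begin{proof}
Let $n=\lceil\alpha T\rceil$, and let $\hat\lambda\in\Lambda$ attain $h(u_n)$. We use $V^{\rm hind}\le\E H(\hat\lambda)$ and \eqref{eq:H}. By \eqref{eq:harnack}, $\E J_n(\hat\lambda)\le C\E\sum_{k>n}\ell_k+o(1)$. On $\{\tau<n\}$, the last two terms of \eqref{eq:H} have conditional mean $n(V(d_n)+e_n)$. For $\tau<k\le n$ and $\lambda_k\in\Lambda(d_k)$, the inequality $S_k\ge S_n$ gives
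\[
V(d_k)=f_{d_n}(\lambda_k)+\lambda_k^\top(d_k-d_n)\ge V(d_n)-C|M_k-M_n|.
\]
So the expected reward of the last $n$ periods is at least $n\E V(d_n)-C\sqrt n-n\eta$. The first claim follows from Lemma~\ref{lem:apriori}, and $\alpha=1$ gives the second.

With finite support, the hyperplanes $r=a^\top\lambda$ divide the orthant into finitely many polyhedra, and every $\Lambda(y)$ contains one of their vertices. For small $\delta$, the vertices in $\cK$ all lie in $\Lambda$. So $\Lambda(d_k)$ meets $\Lambda$ for $k>\tau$, which means that $e_k=0$.

If all $\ell_k$ vanish, then $J_\tau=0$ on $\Lambda$ almost surely, by \eqref{eq:harnack}. If $\tau<T$, pick $\hat\lambda\in\Lambda\cap\Lambda(d_{\tau+1})$. Then $\hat\lambda^\top b_\tau\le\hat\lambda^\top b_{\tau+1}\le\tau+1$. So \eqref{eq:H} gives $\min_{\lambda\ge0}H(\lambda)-\Rew\le2\tau+1$, which is also true when $\tau=T$. Finally, $\E\tau=O(1)$.
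\end{proof}

Call $\psi:\RR^m\to[0,\infty)$ a \emph{test function} if it is Lipschitz, positively homogeneous, not identically zero, and depends only on $\Pi u$.

\begin{lemma}\label{lem:low}
Suppose that Assumption~\ref{as:B} holds, and that some test function satisfies
\[
\E\psi(u_k)\le C\,\E\ell_k+o(T^{-1/2})\qquad\text{uniformly in }k>T/2.
\]
Then $\Reg=\Omega(\sqrt T)$.
\end{lemma}

\begin{proof}
Let $n=\lfloor T/2\rfloor$ and $J=J_n(\lambda^*)$, so that $\E J=\E\sum_{k>n}\ell_k+o(1)$. By Assumption~\ref{as:B}, $\Pi Z$ has a positive density on $L$.

\emph{The first half incurs a loss at $\lambda^*$.} For $k>\tau$,
\[
k\Pi u_k=\Pi(b_k-kd)=-\Pi\sum_{j>k}\xi_j^*-\sum_{j>k}\Pi a_j\big(X_j-x^*(\zeta_j)\big)+O(1).
\]
By \eqref{eq:harnack}, for $k>n$ we get
\[
\E\psi\Big(-\sum_{j>k}\xi_j^*\Big)\le T\,\E\psi(u_k)+C\,\E J+O(1).
\]
Average over $n<k\le T$. The left side is $\Omega(\sqrt T)$ by the central limit theorem, since $\E\psi(Z)>0$. The right side is at most $C\E J+o(\sqrt T)$. Hence $\E J=\Omega(\sqrt T)$.

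On $\{\tau<n\}$, $J$ differs from $\sum_{k>n}\ell_k$ by a martingale with bounded increments. So $\|J\|_{L^2}=O(\sqrt T)$ by Lemma~\ref{lem:apriori}. Let $\mathcal G$ be the event $|\sum_{k>n}\xi_k^*|\le K\sqrt T$. For a large fixed $K$, the Chebyshev and Cauchy--Schwarz inequalities give $\E[J\mathbf 1_{\mathcal G}]=\Omega(\sqrt T)$.

\emph{The second half turns this loss into regret.} On $\Lambda$,
\[
H(\lambda)=\sum_kr_kx^*(\zeta_k)-\lambda^\top\sum_k\xi_k^*+O(1).
\]
Let $z=T^{-1/2}\Pi\sum_k\xi_k^*$, and let $\hat\lambda$ maximize $\lambda^\top z$ over $\Lambda$. The central limit theorem gives $\E H(\hat\lambda)=TV(d)-w\sqrt T+o(\sqrt T)$. Lemma~\ref{lem:hind} gives the same expansion for $V^{\rm hind}$, because $\gamma(\sigma)/\sigma\to w$ and $\Psi=O(\sqrt T)$. By \eqref{eq:H} and weak duality for the last $n$ periods, $\Rew\le H(\hat\lambda)-J_n(\hat\lambda)$. Therefore
\[
\Reg\ge\E J_n(\hat\lambda)-o(\sqrt T).
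\]

On $\Lambda$, write $J_n(\lambda)=J+g^\top(\lambda-\lambda^*)$, where $g\in L$ is known at time $n$. If $g=0$, then $J_n(\hat\lambda)=J$. Otherwise put $\hat g=g/|g|$, and suppose that $|z-\hat g|\le t$. Comparing $\hat\lambda$ with $\lambda^*+\varrho\hat g$ gives
\[
\hat g^\top(\hat\lambda-\lambda^*)\ge\varrho(1-t)-t\operatorname{diam}\Lambda.
\]
This is non-negative for a small fixed $t$, and then $J_n(\hat\lambda)\ge J$. The central limit theorem holds uniformly over balls of radius $t$ with bounded centers. So on $\mathcal G$, the conditional probability that $|z-\hat g|\le t$ is at least some $p_0>0$ for all large $T$. As $J_n\ge0$, we conclude that $\E J_n(\hat\lambda)\ge p_0\E[J\mathbf 1_{\mathcal G}]=\Omega(\sqrt T)$.
\end{proof}

\subsection{Cases (a) and (b)}
In case (a), $\Lambda$ is a compact subset of $\ri\Lambda^\flat$. The argument for \eqref{eq:harnack} therefore works around every point of $\Lambda$, with one radius. It gives $\ell(X,\lambda^*;\zeta)\le C\ell(X,\lambda;\zeta)$ for all $\lambda\in\Lambda$. If $\lambda$ attains $h(u_k)$, then $\bar\ell(x_k,\lambda)\le e_k+\eta$ by \eqref{eq:gap}. Hence $\ell_k\le C(e_k+\eta)$. Lemmas~\ref{lem:apriori} and~\ref{lem:up}, with $\alpha\downarrow0$, give regret $o(\sqrt T)$. With finite support and $\eta=0$, every $\ell_k$ vanishes, and the regret is $O(1)$.

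In case (b), pick $\tilde\lambda\in\Lambda^+\setminus\Lambda$. By strict separation, $\psi(u)=(h(u)-\tilde\lambda^\top u)^+$ is a test function. For $k>\tau$, we use in turn $\tilde\lambda\ge0$, \eqref{eq:harnack} and \eqref{eq:gap} to get
\begin{align*}
\tilde\lambda^\top u_k&\ge\tilde\lambda^\top\big(c(x_k)-c(x^*)\big)\ge\lambda^{*\top}\big(c(x_k)-c(x^*)\big)-C\ell_k\\
&\ge\rho(x_k)-V(d)-C\ell_k\ge h(u_k)-e_k-\eta-C\ell_k.
\end{align*}
Thus $\psi(u_k)\le C\ell_k+e_k+\eta$. Lemmas~\ref{lem:apriori}--\ref{lem:low} give regret $\Theta(\sqrt T)$.

\subsection{Case (c)}
Here $\Lambda=\Lambda^+$ is a polytope of positive dimension. We construct two families of rules, indexed by small $u$, that satisfy
\begin{equation}\label{eq:near}
c(x)\le d+u,\qquad\rho(x)\ge V(d)+h(u)-o(|u|).
\end{equation}
The first has $\bar\ell(x,\lambda^*)=o(|u|)$. The second has $\bar\ell(x,\lambda^*)\ge\psi(u)$ for a test function $\psi$.

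\emph{First family.} Since $\Lambda=\Lambda^+$, LP duality gives
\[
h(u)=\max\{\lambda^{*\top}z:\ \Pi z=0,\ z\le u\}.
\]
An optimal solution that is basic in the variables $u-z$ satisfies $|z|\le C|u|$. Let $x$ be an optimal rule at capacity $d+z$. Since $h(z)=\lambda^{*\top}z=h(u)$, \eqref{eq:dan} gives \eqref{eq:near}. Also $\bar\ell(x,\lambda^*)\le f_{d+z}(\lambda^*)-V(d+z)=o(|u|)$.

\emph{Second family.} Some vertex $\bar\lambda$ of $\Lambda$ is not in $\ri\Lambda^\flat$. The cone $N=\{y\in L:h(y)=\bar\lambda^\top y\}$ is a closed proper subset of $L$ with non-empty interior in $L$. So
\[
\psi(u)=\varrho\operatorname{dist}(\Pi u,L\setminus N)
\]
is a test function. If $\psi(u)=0$, any optimal rule at capacity $d+u$ will do. Assume that $\psi=\psi(u)>0$.

For $t>0$, the point $\lambda^t=\bar\lambda+t(\bar\lambda-\lambda^*)$ lies outside $\Lambda^\flat$. Let $x^t=\mathbf 1\{r>a^\top\lambda^t\}$ and
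\[
\chi(\lambda)=\bar\ell(x^t,\lambda)-\bar\ell(x^*,\lambda)=\lambda^\top\big(c(x^t)-c(x^*)\big)-\rho(x^t)+V(d).
\]
This affine function is non-negative on $\Lambda$ and negative at $\lambda^t$. Hence $0\le\chi(\bar\lambda)<t\chi(\lambda^*)$. Put $z=(c(x^t)-c(x^*))/\chi(\lambda^*)$. By \eqref{eq:harnack}, $|\Pi z|\le1/\varrho$. So both $\Pi u$ and $\Pi(u-\psi z)$ lie in $N$.

For small $u$, let $x$ be the following mixture. With probability $1/2$, use an optimal rule at capacity $d+2(u-\psi z)$. With probability $\psi/\chi(\lambda^*)$, use $x^t$. Otherwise use $x^*$. Then $c(x)\le d+u$ and $\bar\ell(x,\lambda^*)\ge\psi$. For fixed $t$, \eqref{eq:dan} gives
\[
\rho(x)=V(d)+\bar\lambda^\top(u-\psi z)+\psi\Big(\bar\lambda^\top z-\frac{\chi(\bar\lambda)}{\chi(\lambda^*)}\Big)-o(|u|)\ge V(d)+h(u)-t\psi-o(|u|).
\]
Letting $t\downarrow0$ slowly enough as $u\to0$ gives \eqref{eq:near}.

With finite support, $x^t$ does not depend on small $t$, so $\chi(\bar\lambda)=0$. In that case all the $o(|u|)$ terms in both families vanish for small $u$.

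\emph{The two implementations.} Choose $K_T\to\infty$ so slowly that $K_T=o(\sqrt T)$ and, on $|u|\le K_T/\sqrt T$, the $o(|u|)$ terms are bounded by some $\eta=o(T^{-1/2})$. With finite support, take $\eta=0$. Consider the event that $k>\tau$ and $|u_k|\le K_T/\sqrt T$. By Lemma~\ref{lem:apriori}, its probability tends to one uniformly in $k\ge\alpha T$. On this event \CE\ may choose either rule constructed for $u_k$, because $d+u_k\le d_k$ and $V(d_k)\le V(d)+h(u_k)$.

Suppose that \CE\ always picks a permitted rule that minimizes $\bar\ell(x,\lambda^*)$. Then $\ell_k\le\eta$ on the event. By Cauchy--Schwarz and Lemma~\ref{lem:apriori}, $\E\ell_k=o(T^{-1/2})$ uniformly in $k\ge\alpha T$. So the regret is $o(\sqrt T)$ by Lemma~\ref{lem:up}.

Suppose instead that \CE\ maximizes $\bar\ell(x,\lambda^*)$. Then $\ell_k\ge\psi(u_k)$ on the event. In the same way, $\E\psi(u_k)\le\E\ell_k+o(T^{-1/2})$. So the regret is $\Theta(\sqrt T)$ by Lemmas~\ref{lem:up} and~\ref{lem:low}.

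It remains to prove the $O(1)$ bound for the minimizing implementation under finite support. For $k>\tau$ we have $u_k\ge-\delta\mathbf 1$. Since $e_k=0$, we also have $h(u_k)\le\delta/\ud$. Let $u'=\min(u_k,K\delta\mathbf 1)$. Choose $K$, independently of $\delta$, so that $K\lambda_i\ge2/\ud$ for every positive coordinate $\lambda_i$ of a vertex of $\Lambda$. A vertex that is positive on a truncated coordinate then has $\lambda^\top u'\ge\delta/\ud\ge h(u_k)$. Hence $h(u')=h(u_k)$. For small $\delta$, the first construction applied to $u'$ gives an optimal rule at $d_k$ with zero loss at $\lambda^*$. So every $\ell_k$ vanishes, and Lemma~\ref{lem:up} applies.\qed

\section{Proofs for Section~\ref{sec:dual}}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:lac}]
Let $a\equiv1$, $d=1/2$ and $b=\lfloor T/2\rfloor$. For $k\ge1$ put $\nu_k=2^{-2^k}$ and $q_k=1/2+\nu_k$. Starting from $0$, lay out consecutive intervals $I_k$, closed on the left, of lengths $\sqrt{\nu_k}$. Their total length is some $\bar r<1$. Define $F$ by $\PP(r>y)=q_k$ for $y\in I_k$, and $\PP(r>\bar r)=0$. Then, for $u\ge-1/2$,
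\[
V(d+u)=\int_0^{\bar r}\min\{d+u,\PP(r>y)\}\,dy=V(d)+\bar ru-\sum_k\sqrt{\nu_k}\,(u-\nu_k)^+.
\]
So $\Lambda=\{\bar r\}$, Assumption~\ref{as:A} holds, and $Z$ has variance $1/4$.

\emph{Regret of \CE.} Take the largest $k$ with $\nu_k^{-2}\le T$, so that $T<\nu_k^{-4}$. For $t\le\nu_k^{-2}/2$ we have $\sigma_t\ge\nu_k$. Hence
\[
\int_0^T\Gamma(\sigma_t)\,dt\ge\tfrac12\nu_k^{-1/2}\,\E(Z-1)^+-O(1)=\Omega(T^{1/8}).
\]
Now apply \eqref{eq:nocancel} and Theorem~\ref{thm:law}(ii).

\emph{A better policy.} We adapt the idea of moving the threshold to a nearby gap \cite{BKK}, giving priority to the widest gap. Let $\theta_n=\sqrt{(\log T)/n}$. Let $k$ be the least index with $|q_k-d_n|\le\theta_n$, and put $p=q_k$. If there is no such index, put $p=\min(d_n,1)$. While inventory lasts, accept requests in the top fraction $p$ of the reward distribution.

For a level $y\in I_i$, let $N_n$ count the rewards above $y$ among the last $n$ requests. The regret is the integral over $y$ of
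\[
\sum_n\E\big[\min(b_n,N_n)-X_n\mathbf 1\{r_n>y\}-\min(b_{n-1},N_{n-1})\big].
\]
The bracket equals one if a reward above $y$ is rejected and $N_{n-1}<b_n$, or if a reward at most $y$ is accepted and $N_{n-1}\ge b_n$. Otherwise it is zero. The first error requires $q_i>p$, and the second requires $q_i<p$.

If $|q_i-d_n|>\theta_n$, then $q_i-p$ has the sign of $q_i-d_n$. Hoeffding's inequality then bounds the error probability by $T^{-2}$. All other levels have $i\ge k$. Those with $i=k$ incur no error. Those with $i>k$ have error probability at most $\nu_k$ and total length at most $2\nu_k$, and they exist only if $\nu_k\le4\theta_n$. So the regret is at most $\sum_n(T^{-2}+32\theta_n^2)=O((\log T)^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
With probability $1/2$, let $a=(1/2,1/2)$ and $r=1/2$. With probability $1/4$ each, let $a=(1,0)$ or $a=(0,1)$, with $r=1/4$. Let $d=(1/8,1/8)$ and $b=Td+(1/2,0)$. Near $d$,
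\[
V(y)=\min(y_1,y_2)+\tfrac14|y_1-y_2|.
\]
So $\Lambda=\{\lambda_1+\lambda_2=1,\ \lambda_1,\lambda_2\ge1/4\}\ne\Lambda^+$, and Assumption~\ref{as:A} holds. The rule $x^*$ accepts only the first type, so $Z_1=Z_2$. As $V$ is locally linear along the diagonal, $\cR=O(1)$. Theorem~\ref{thm:law}(i) gives $\Reg=O(\log T)$.

Take $\delta$ small and $\lambda^*=(1/2,1/2)$. By Step 4 of Section~\ref{sec:proof}, $S_n=0$, so $d_n$ is near $d$ for $n>\tau$. By induction, the two inventories differ by exactly $1/2$ at these times. Indeed, besides the first type, \CE\ accepts only requests for the more plentiful resource, and each such acceptance reverses the sign of the difference. These acceptances have probability $1/(2n)$ and loss $1/4$, so $\ell_n=1/(8n)$. By \eqref{eq:dec},
\[
TV(d)-\E\Rew\ge\tfrac18\log T-O(1).
\]
Except with exponentially small probability, at least $T/4$ requests of the first type arrive. Hence $V^{\rm hind}\ge TV(d)-O(1)$, and $\Reg=\Omega(\log T)$.
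\end{proof}

\end{document}
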